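\documentclass[review,authoryear,12pt]{elsarticle}
\usepackage{mathtools,amsmath,amssymb,amsthm,mathrsfs,bbm,booktabs}
\usepackage[a4paper,text={16.5cm,25.2cm},centering]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\newcommand{\ind}[1]{\mathbbm{1}_{\{#1\}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Rea}{\operatorname{Re}}
\newcommand{\fix}{\mathrm{fix}}
\journal{}

\begin{document}
\begin{frontmatter}
\title{Optimal Calibration for Wavelet Deconvolution with Long-Range Dependent Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study periodic deconvolution in fractional Gaussian noise when the regular-smooth kernel is unknown and must be learnt by passing chosen inputs through the instrument, subject to an energy budget. The two noise levels are arbitrary negative powers of $n$. For $1\le p\le\infty$ and Besov balls of integrability $1\le q<\infty$ that embed compactly in $\mathscr L_p$ and $\mathscr L_2$, we find, up to logarithmic factors, the best $\mathscr L_p$ minimax rate over all sequential and randomised choices of inputs. It is attained by one input with a random heavy-tailed spectrum, followed by a hard thresholding estimator that uses the law of the noise but neither the smoothness nor the degree of ill-posedness. Feedback therefore gains at most logarithmic factors. For $q\ge2$ we also find the best rate exponent among inputs whose power spectrum is fixed in advance, a class that contains the Fourier basis and the impulse used in earlier work. All such calibrations lose a power of $n$ exactly when $p>q$ and their calibration error is both dominant and slower than parametric.
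\end{abstract}
\end{frontmatter}

\section{Introduction}

Suppose that a real periodic function $f$ is observed through
\begin{equation}
dY(x)=K*f(x)\,dx+\varepsilon\,dB_H(x),\qquad x\in[0,1],\label{eq:model}
\end{equation}
where $B_H$ is a fractional Brownian motion, $\alpha=2-2H\in(0,1]$ measures the long-range dependence (LRD), and $\varepsilon=n^{-\alpha/2}$. Write $h_k=\int_0^1h(x)e^{-2\pi ikx}dx$ for Fourier coefficients. The real kernel is \emph{regular-smooth} with degree of ill-posedness $\nu\ge0$: for a fixed $\Lambda>1$,
\begin{equation}
K_0=1,\qquad \Lambda^{-1}\le k^{\nu}|K_k|\le\Lambda\quad(k\ge1).\label{eq:kernel}
\end{equation}
For known $K$, wavelet methods for this problem were developed by \citet{Wang97}, \citet{JKPR}, \citet{Wishart} and \citet{KSW}.

In applications such as LIDAR and image de-blurring the kernel has to be measured. \citet[Section 4]{Wishart}, following \citet{CR}, supposes that the experimenter can choose input signals and record the responses,
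\begin{equation}
dX^{(t)}(x)=K*g^{(t)}(x)\,dx+\delta\,dB^{(t)}_H(x),\qquad t=1,2,\ldots\label{eq:calib}
\end{equation}
Here the $B_H^{(t)}$ are independent copies of $B_H$, and we take $\delta=n^{-\theta/2}$ with $\theta>0$. In those papers the inputs are the Fourier basis, and the expansion is stopped where the measured kernel sinks into the noise. We ask which inputs should be chosen, and how well $f$ can then be estimated.

The literature on noisy operators takes the calibration data as given. General operators are treated by \citet{EK}, \citet{HR} and \citet{Trabs}, and noisy eigenvalues by \citet{CH} and \citet{CR}. \citet{DHPV} obtain the minimax $\mathscr L_2$ rate over Sobolev balls up to logarithms, and \citet{Ben} gives $\mathscr L_2$ upper bounds over Besov balls under fractional noise. Input design is a classical subject in system identification, where the aim is to estimate or control the system itself; see \citet{Pronzato} and \citet{WSJ}. We know of no earlier minimax theory in which the inputs are optimised for the recovery of $f$.

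The paper makes two contributions, under the conditions on the Besov ball and the budget in Section~\ref{sec:prelim}. The first is the solution of the design problem, up to logarithmic factors. The lower bound allows any number of experiments, each chosen after seeing $Y$ and all earlier responses. It is matched by a single experiment, drawn at random before any data are seen. The input puts most of its energy on thin random sets of frequencies. The estimator passes to a thinner set at the point where a stopping rule would stop.

The second contribution shows that the randomisation is needed. We prove a lower bound for every calibration whose power spectrum is fixed in advance, and match its exponent when the Besov ball has integrability $q\ge2$. For $p>q$ the loss can be large. In Section~\ref{sec:examples}, with sup-norm loss and small $\varepsilon$, the random input gives the rate $\delta$, while no fixed spectrum of the same energy improves the exponent in $\delta^{1/2}$.

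Several tools are borrowed. The weights in the estimator are those of \citet{HT}. Random sampling is the basis of sparse Fourier algorithms \citep{Gilbert}, and random phases are standard in input design \citep{PS}. Moment matching is taken from \citet{LNS} and \citet{CL}. Related phenomena in other problems are the limited value of adaptive sensing \citep{ACD} and the gain from randomisation in approximating Sobolev embeddings \citep{Mathe}.

\subsection{Outline}
Section~\ref{sec:prelim} sets out the wavelets, the function class and the admissible designs. Section~\ref{sec:method} gives the input, the estimator and the rates. Section~\ref{sec:examples} works through two examples, and Section~\ref{sec:proofs} contains the proofs.

\section{Preliminary framework}\label{sec:prelim}

Throughout, $L=\log n$, $n$ is sufficiently large, and $N$ is a power of two. Constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on the fixed parameters. They do not depend on $n$, $N$, $f$, $K$ or the design.

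\subsection{Periodised Meyer wavelet basis}
Let $\Psi_{j,l}$, $j\ge0$, $0\le l<2^j$, be the periodised Meyer wavelets with a smooth auxiliary function \citep{Meyer}. With the constant function they form an orthonormal basis. Put $N=2^j$ and $\mathbb D_j=\mathbb Z\cap[N/3,4N/3]$, a set of $N$ integers. The Fourier coefficients $\Psi_{j,l,k}$ vanish unless $|k|\in\mathbb D_j$, and $|\Psi_{j,l,k}|\le N^{-1/2}$. Thus
\[
\beta_{j,l}=\langle f,\Psi_{j,l}\rangle=2\Rea\sum_{k\in\mathbb D_j}f_k\overline{\Psi_{j,l,k}}.
\]
We use the standard inequalities, valid for $1\le u\le\infty$,
\begin{equation}
\Big\|\sum_lx_l\Psi_{j,l}\Big\|_u\lesssim N^{1/2-1/u}\norm{x}_{\ell_u},\qquad
N^{1/2-1/u}\norm{\beta_{j,\cdot}}_{\ell_u}\lesssim\norm{f}_u.\label{eq:wav}
\end{equation}

\subsection{Functional class}
Let $\mathcal B$ be a ball of fixed radius in the Besov space $B^s_{q,r}$, with $1\le q<\infty$, $1\le r\le\infty$ and norm
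\[
\norm{f}_B=|f_0|+\big\|\big(2^{j(s+1/2-1/q)}\norm{\beta_{j,\cdot}}_{\ell_q}\big)_{j\ge0}\big\|_{\ell_r}.
\]
The loss is the $\mathscr L_p$ norm, $1\le p\le\infty$. Put
\[
d=(1/q-1/2)_+,\qquad s'=s-(1/q-1/p)_+.
\]
We assume $s>d$ and $s'>0$, so that $\mathcal B$ embeds compactly in $\mathscr L_2$ and $\mathscr L_p$. Only the levels $j-1,j,j+1$ contain frequencies from $\mathbb D_j$. Hence, for $f\in\mathcal B$,
\begin{equation}
\norm{\beta_{j,\cdot}}_{\ell_2}+\Big(\sum_{k\in\mathbb D_j}|f_k|^2\Big)^{1/2}\lesssim N^{d-s}.\label{eq:l2}
\end{equation}
By \eqref{eq:wav}, $\norm{h}_B\lesssim N^s\norm{h}_q$ whenever the spectrum of $h$ lies in $N/2\le|k|\le4N$.

\subsection{Calibration designs}
We identify the observations with their Fourier coefficients,
\[
Y_k=K_kf_k+\varepsilon Z_k,\qquad X_k^{(t)}=K_kg^{(t)}_k+\delta Z_k^{(t)},
\]
so the inputs may be real periodic distributions. A \emph{design} chooses finitely or countably many inputs. Each is a measurable function of $Y$, the earlier responses and an independent randomisation. Let $E_k=\sum_t|g_k^{(t)}|^2$ be the energy spent at frequency $k$, and fix a real number $b$. The design is \emph{admissible} if, for every outcome,
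\begin{equation}
\sum_{N\le k<2N}k^{2b}E_k\le1,\qquad N=1,2,4,\ldots\label{eq:budget}
\end{equation}
The choice $b=0$ limits the energy in each octave. The choice $b=-1/2$ allows $E_k\equiv1$, which is what the Fourier basis or a unit impulse spends. A different budget amounts to a different $\delta$.

A design has a \emph{fixed spectrum} if $E_k\le\bar E_k$ for some non-random numbers $\bar E_k$ that satisfy \eqref{eq:budget}. This covers all admissible inputs that are non-random and chosen in advance. It also allows the phases of such inputs to be made random or dependent on the data. Define
\[
\mathcal R_n=\inf_{\text{design},\,\widehat f}\ \sup_{f\in\mathcal B,\ K}\Exp\|\widehat f-f\|_p,
\]
where the design is admissible and $K$ satisfies \eqref{eq:kernel}. Let $\mathcal R_n^{\fix}$ be the same quantity for designs with a fixed spectrum. Finally, put
\[
a=\nu+\alpha/2,\qquad \mu=a+b,
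\]
and assume $\mu>0$, which is automatic for $b=0$.

\section{Function estimation method}\label{sec:method}

\subsection{The random input}
Fix $A>0$ and let $J=\lceil A\log_2n\rceil$. Draw independent variables $U_k$, uniform on $(0,1)$, and $\vartheta_k$, uniform on $(0,2\pi)$. The only input is the real trigonometric polynomial with $g_0=0$ and
\begin{equation}
g_k=\frac{e^{i\vartheta_k}}{L^2k^{b}\sqrt{1\vee kU_k}},\qquad 1\le k\le2^{J+1}.\label{eq:probe}
\end{equation}
If $2\sum_{k\ge1}k^{2b}|g_k|^2>1$, an event of negligible probability, we send nothing and put $\widehat f=Y_0$. The design therefore obeys a bound on the total weighted energy, which is stronger than \eqref{eq:budget}. Write $X_k$ for the response and $\widehat K_k=X_k/g_k$.

\subsection{The estimator}
For each $j\le J$, with $N=2^j$, proceed as follows.

\emph{Size of the kernel.} Let $k^*$ minimise $U_k$ over $\mathbb D_j$. Discard the level if $|X_{k^*}|<3\delta L(k^*)^{(\alpha-1)/2}$. Otherwise put $\widehat\kappa=|\widehat K_{k^*}|$ and $\widehat\tau=\delta N^{\alpha/2+b}/\widehat\kappa$.

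\emph{Sampling rate.} Let $\widehat\gamma$ be the largest element of $\{1,\frac12,\frac14,\ldots\}$ that does not exceed $(L^4\widehat\tau)^{-2}$. Discard the level if $\widehat\gamma<1/N$.

\emph{Coefficients and threshold.} With $\norm{Y}_j^2=\sum_{k\in\mathbb D_j}|Y_k|^2$, put
\begin{align}
\widehat\beta_{j,l}&=2\Rea\sum_{k\in\mathbb D_j}\frac{\ind{U_k\le\widehat\gamma}}{\widehat\gamma}\,\ind{|Y_k|\le\widehat\gamma^{1/2}\norm{Y}_j}\,\frac{Y_k}{\widehat K_k}\,\overline{\Psi_{j,l,k}},\label{eq:coef}\\
\lambda_j&=L^7\,\widehat\kappa^{-1}\big(\varepsilon N^{(\alpha-1)/2}+\widehat\tau N^{-1/2}\norm{Y}_j\big).\nonumber
\end{align}
Let $\check\beta_{j,l}=\widehat\beta_{j,l}\ind{\lambda_j<|\widehat\beta_{j,l}|\le n}$, and let $\check\beta_{j,l}=0$ on discarded levels. The estimator is
\begin{equation}
\widehat f=Y_0+\sum_{j\le J}\sum_l\check\beta_{j,l}\Psi_{j,l}.\label{eq:est}
\end{equation}
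Each level requires one fast Fourier transform. The procedure uses $n,\alpha,\delta,b,A$, and does not use $s,q,r,p,\nu$ or $\Lambda$.

\subsection{Rates of convergence}
For $z>-s$ define
\[
\rho(z)=\min\Big\{1,\ \frac{s}{s+z},\ \frac{s'}{(s+z-1/q)_+}\Big\},
\]
where division by zero gives $+\infty$. The rate for a known kernel is $\varepsilon^{\rho(a)}$ up to logarithms. The second and third entries of $\rho(a)$ give the dense and sparse phases in \citet[Theorem 1]{Wishart}.

\begin{theorem}\label{thm:all}
Under the assumptions of Section~\ref{sec:prelim}, put
\[
R_n=\varepsilon^{\rho(a)}+(\varepsilon\delta)^{\rho(a+\mu)}+\delta^{\rho(\mu+d-s)}.
\]
Then
\[
cL^{-1/2}R_n\le\mathcal R_n\le CL^9R_n.
\]
The upper bound is attained by the single input \eqref{eq:probe} and the estimator \eqref{eq:est}, for any $A\ge\alpha/(2s')$.
\end{theorem}

\begin{theorem}\label{thm:fix}
Under the same assumptions, put $\bar q=q\vee2$. Let $\omega_n=1$ if $q>2$, and $\omega_n=\exp(-C\sqrt L)$ if $q\le2$.
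\begin{enumerate}
\item[(a)] If $p>\bar q$, then $\mathcal R^{\fix}_n\ge c\,\omega_n\,\delta^{(s-1/\bar q+1/p)/\mu}$.
\item[(b)] If $q\ge2$ and $R_n^{\fix}=\varepsilon^{\rho(a)}+\delta^{1\wedge(s'/\mu)}$, then
\[
c\,\omega_nR^{\fix}_n\le\mathcal R_n^{\fix}\le CL^9R_n^{\fix}.
\]
The upper bound is attained with a rescaled Fourier basis as inputs.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:gap}
Let $q\ge2$. If
\[
p>q,\qquad s'<\mu,\qquad \theta s'/\mu<\alpha\rho(a),
\]
then $\mathcal R_n^{\fix}/\mathcal R_n\ge n^c$ for some $c>0$. In all other cases the ratio is at most a power of $L$.
\end{corollary}

\begin{corollary}\label{cor:one}
Let $b=0$ and $\delta=\varepsilon$. If $s\ge1/q$, then one calibration experiment of unit energy gives the known-kernel rate $\varepsilon^{\rho(a)}$ up to logarithms. If $s<1/q$ and $s<a(p/q-1)$, then every admissible design misses that rate by a power of $n$.
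\end{corollary}

\begin{remark}
The three terms of $R_n$ can be read from one level. Put $\tau=\delta N^\mu$. If $\tau>1$, the budget is enough to measure the kernel accurately at about $N/\tau^2$ of the $N$ frequencies. Sampling that many frequencies multiplies the noise in $Y$ by $\tau$, which gives the second term. It also adds a sampling error proportional to the $\mathscr L_2$ norm of the signal at that level, which gives the third.
\end{remark}

\begin{remark}
For $\alpha=1$, $b=-1/2$ and $p=q=2$, both theorems give $\varepsilon^{s/(s+\nu+1/2)}+\delta^{1\wedge(s/\nu)}$. This is the rate of \citet{DHPV}, which is therefore optimal over all designs. The condition $s\ge1/q$ in Corollary~\ref{cor:one} is the one imposed by \citet{Wishart}. In the sparse phase it marks exactly when a unit budget suffices.
\end{remark}

\begin{remark}
We have not optimised the logarithmic factors, and $\alpha$ is assumed known. Theorem~\ref{thm:all} covers all $1\le q<\infty$. For $q<2$ we give only lower bounds on $\mathcal R_n^{\fix}$, and do not determine its rate.
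\end{remark}

\section{Examples}\label{sec:examples}

Take $\nu=0.7$ and $\alpha=0.6$, values used in the illustrations of \citet{Wishart}. Let $b=0$, let $\mathcal B$ be a Sobolev ball with $s=1$ and $q=r=2$, and use the sup-norm. Then $a=\mu=1$, $s'=1/2$ and
\[
R_n=\varepsilon^{1/3}+(\varepsilon\delta)^{1/5}+\delta,\qquad R_n^{\fix}=\varepsilon^{1/3}+\delta^{1/2}.
\]
Table~\ref{tab} lists the resulting exponents. Once $\varepsilon\le\delta^{3/2}$, more accurate data $Y$ do not improve the exponent for a fixed spectrum. With the random input the exponent keeps improving until $\varepsilon=\delta^4$.

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
&$\varepsilon=\delta$&$\varepsilon=\delta^2$&$\varepsilon=\delta^3$&$\varepsilon=\delta^4$\\
\midrule
Known kernel&$1/3$&$2/3$&$1$&$4/3$\\
Best design&$1/3$&$3/5$&$4/5$&$1$\\
Best fixed spectrum&$1/3$&$1/2$&$1/2$&$1/2$\\
\bottomrule
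\end{tabular}
\caption{Exponent of $\delta$ in the minimax sup-norm risk, computed from Theorems~\ref{thm:all} and~\ref{thm:fix}.}\label{tab}
\end{table}

A gap can also occur when the two noise levels are equal. Let $\delta=\varepsilon$, $b=0$, $a=3/5$, $s=2/5$, $q=2$ and $p=3$. The random input attains the known-kernel exponent of $\varepsilon$, which is $2/5$. The best exponent for a fixed spectrum is $7/18$.

\section{Proofs}\label{sec:proofs}

We begin with two lemmas, one on the noise and one on the rates. Write $\langle k\rangle=1\vee|k|$.

\begin{lemma}\label{lem:noise}
Let $\varphi$ be a trigonometric polynomial and $v(\varphi)=\Exp|\int_0^1\varphi\,dB_H|^2$. Then $v(\varphi)\gtrsim\sum_k\langle k\rangle^{\alpha-1}|\varphi_k|^2$. If the spectrum of $\varphi$ lies in $N/3\le|k|\le4N/3$, then $v(\varphi)\lesssim N^{\alpha-1}\norm{\varphi}_2^2$.
\end{lemma}

\begin{proof}
Let $F$ be the Fourier transform on $\mathbb R$ of $\varphi\mathbbm 1_{[0,1]}$, so that $F(k)=\varphi_k$. The spectral representation of fractional Brownian motion \citep{PT} gives $v(\varphi)=c_\alpha\int|F(x)|^2|x|^{\alpha-1}dx$.

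Let $G$ be the Fourier transform of a smooth compactly supported function equal to one on $[0,1]$. Then $F=F*G$, so $|\varphi_k|^2\lesssim\int|F(x)|^2|G(k-x)|dx$. Since $G$ decays rapidly,
\[
\sum_k\langle k\rangle^{\alpha-1}|G(k-x)|\lesssim(1+|x|)^{\alpha-1}\le|x|^{\alpha-1},
\]
and the first claim follows.

For the second, the region $|x|\ge N/6$ contributes $O(N^{\alpha-1}\norm{\varphi}_2^2)$ by Plancherel's theorem. For $|x|<N/6$ we have $|F(x)|\lesssim\sum_k|\varphi_k|/|k-x|\lesssim N^{-1/2}\norm{\varphi}_2$. The integral of $|x|^{\alpha-1}$ over this region is $O(N^\alpha)$.
\end{proof}

Define
\begin{align*}
\ell_N(w)&=\min\big\{w,\ N^{-s}(N^sw)^{(1-q/p)_+},\ N^{-s'}\big\},\\
\ell^-_N(w)&=\max\big\{w\wedge N^{-s},\ N^{-1/p}(w\wedge N^{1/q-s})\big\}.
\end{align*}
The function $\ell_N$ is nondecreasing, concave and nonnegative. It is therefore subadditive, and $\ell_N(xw)\le x\ell_N(w)$ for $x\ge1$.

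\begin{lemma}\label{lem:rate}
Fix $z>-s$ and $N_0\ge1$. For small $\eta>0$ we have $\sup_{N\ge1}\ell_N(\eta N^z)\le\eta^{\rho(z)}$. There is also a dyadic $N\in[N_0,\eta^{-C}]$ with $\ell_N^-(\eta N^z)\gtrsim\eta^{\rho(z)}$.
\end{lemma}

\begin{proof}
As a function of real $\log N\ge0$, $\log\ell_N(\eta N^z)$ is piecewise linear and tends to $-\infty$. Its maximum is therefore at $N=1$ or at a breakpoint. At $N=1$ we have $\ell_N=\eta$. One breakpoint is $\eta N^z=N^{-s}$, where $\ell_N=\eta^{s/(s+z)}$. If $p>q$ and $s+z>1/q$ there is a second, $\eta N^z=N^{1/q-s}$, where $\ell_N=\eta^{s'/(s+z-1/q)}$. If $p\le q$, the third entry of $\rho$ exceeds the second. This proves the first claim. For the second, take $N$ bounded or within a factor two of a breakpoint.
\end{proof}

At level $N$ we write
\[
\tau=\delta N^\mu,\qquad w_1=\varepsilon N^a,\qquad w_2=\tau w_1,\qquad w_3=\tau N^{d-s}.
\]
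In Lemma~\ref{lem:rate}, $w_1$, $w_2$ and $w_3$ produce the three terms of $R_n$.

\subsection{Stochastic analysis of the estimated wavelet coefficients}

\begin{lemma}\label{lem:coef}
Use the input \eqref{eq:probe}. Uniformly over $f\in\mathcal B$ and $K$, with probability at least $1-e^{-cL^2}$,
\begin{equation}
|\check\beta_{j,l}-\beta_{j,l}|\lesssim\min\big\{|\beta_{j,l}|,\ L^8N^{-1/2}(w_1+w_2+w_3)\big\}\label{eq:oracle}
\end{equation}
for all $j\le J$ and all $l$, where $N=2^j$.
\end{lemma}

\begin{proof}
Put $\sigma=N^{-1/2}w_1$ and let $Z'_k$ be the calibration noise. The coefficients one would use with a known kernel are
\[
\beta^*_{j,l}=2\Rea\sum_{k\in\mathbb D_j}\frac{Y_k}{K_k}\overline{\Psi_{j,l,k}}.
\]

\emph{Step 1: two likely events.} By Lemma~\ref{lem:noise}, the centred Gaussian variable $\beta^*_{j,l}-\beta_{j,l}$ has variance $O(\sigma^2)$, and $\Exp|Z_k|^2\lesssim k^{\alpha-1}$. There are only polynomially many indices. So, with probability at least $1-e^{-cL^2}$,
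\begin{equation}
|Z_k|\vee|Z_k'|\le Lk^{(\alpha-1)/2}\quad(1\le k\le2^{J+1}),\qquad|\beta^*_{j,l}-\beta_{j,l}|\le L\sigma\quad(j\le J).\label{eq:good}
\end{equation}
The variables $(1\vee kU_k)^{-1}$ are independent, lie in $[0,1]$, and have means $(1+\log k)/k$, whose sum is $O(L^2)$. By Chernoff's bound their sum exceeds $L^4/2$ with probability at most $e^{-cL^4}$. Also $\min_{\mathbb D_j}U_k>L^2/N$ with probability at most $e^{-L^2}$. We may therefore assume that \eqref{eq:good} holds, that the input is sent, and that $U_{k^*}\le L^2/N$ on every level.

\emph{Step 2: the preliminary choices.} Suppose that a level passes the first test. By \eqref{eq:good}, $|K_{k^*}g_{k^*}|\ge2\delta|Z'_{k^*}|$. Hence $\widehat\kappa\asymp N^{-\nu}$ and $\widehat\tau\asymp\tau$.

If it fails the first test, then $|K_{k^*}g_{k^*}|\lesssim\delta LN^{(\alpha-1)/2}$. Since $|g_{k^*}|\gtrsim L^{-3}N^{-b}$, this gives $\tau\gtrsim L^{-4}N^{1/2}$. The same inequality holds if the level is discarded because $\widehat\gamma<1/N$. On a discarded level, \eqref{eq:l2} now gives
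\[
|\beta_{j,l}|\lesssim N^{d-s}\lesssim L^4N^{-1/2}w_3,
\]
which proves \eqref{eq:oracle} there. On a retained level, $\widehat\gamma$ belongs to the non-random set $\mathcal G$ of dyadic $\gamma\in[1/N,1]$ with $\gamma\le C(L^4\tau)^{-2}$.

\emph{Step 3: a fixed sampling rate.} Fix $\gamma\in\mathcal G$ and let $\widehat\beta_{j,l}(\gamma)$ be \eqref{eq:coef} with $\gamma$ in place of $\widehat\gamma$. In this step we condition only on values of $(Z,Z')$ satisfying \eqref{eq:good}, and $g$ is given by \eqref{eq:probe}. Write $\widehat K_k=K_k(1+\zeta_k)$, where $\zeta_k=\delta Z'_k/(K_kg_k)$. If $k\in\mathbb D_j$ and $U_k\le\gamma$, then $|g_k|\gtrsim L^{-2}N^{-b}(N\gamma)^{-1/2}$. Thus
\[
|\zeta_k|\le CL^3\tau\sqrt\gamma\le1/2.
\]
Given $U_k$, the variable $\zeta_k$ is uniform on a circle centred at zero. By the mean value property, $(1+\zeta_k)^{-1}$ has conditional mean exactly one. The variables
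\[
\xi_k=\frac{\ind{U_k\le\gamma}}{\gamma(1+\zeta_k)}-1
\]
are therefore independent and centred, whatever the dependence in the noise.

Put $\Gamma=N^{\nu-1/2}\norm{Y}_j$ and $c_k=Y_k\overline{\Psi_{j,l,k}}/K_k$. Let $\mathbb I$ be the set of $k\in\mathbb D_j$ with $|Y_k|\le\sqrt\gamma\norm{Y}_j$. Then
\[
\widehat\beta_{j,l}(\gamma)-\beta^*_{j,l}=2\Rea\sum_{k\in\mathbb I}c_k\xi_k-2\Rea\sum_{k\in\mathbb D_j\setminus\mathbb I}c_k,\qquad\sum_k|c_k|^2\lesssim\Gamma^2.
\]
If $\gamma=1$, the second sum is empty and $|\xi_k|\lesssim L^3\tau$. By Hoeffding's inequality the difference is $O(L^4\tau\Gamma)$, except with probability $2e^{-L^2}$.

If $\gamma<1$, the second sum has modulus at most
\[
CN^{\nu-1/2}\sum_k\frac{|Y_k|^2}{\sqrt\gamma\norm{Y}_j}=\frac{C\Gamma}{\sqrt\gamma}.
\]
In the first sum, $|c_k|\lesssim\sqrt\gamma\,\Gamma$, $|\xi_k|\le3/\gamma$ and $\Exp|\xi_k|^2\le4/\gamma$. By Bernstein's inequality the difference is $O(L^2\Gamma/\sqrt\gamma)$, except with probability $2e^{-L^2}$. A union bound makes these estimates simultaneous in $j$, $l$ and $\gamma\in\mathcal G$.

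\emph{Step 4: thresholding.} If $\widehat\gamma<1$, then $\widehat\gamma^{-1/2}\lesssim L^4\tau$. On every retained level we thus have
\[
|\widehat\beta_{j,l}-\beta_{j,l}|\lesssim L\sigma+L^6\tau\Gamma,\qquad\lambda_j\asymp L^7(\sigma+\tau\Gamma).
\]
Hence $|\widehat\beta_{j,l}-\beta_{j,l}|\le\lambda_j/2$. If $|\widehat\beta_{j,l}|>\lambda_j$, then $|\widehat\beta_{j,l}|\le2|\beta_{j,l}|\le n$, so the coefficient is kept, and its error is at most $\lambda_j/2\le|\beta_{j,l}|$. Otherwise the error is $|\beta_{j,l}|\le3\lambda_j/2$. Finally, \eqref{eq:l2} and \eqref{eq:good} give $\Gamma\lesssim N^{d-s-1/2}+L\sigma$. So $\lambda_j\lesssim L^8N^{-1/2}(w_1+w_2+w_3)$.
\end{proof}

\subsection{The information in a calibration}\label{ssec:info}

By Lemma~\ref{lem:noise}, $(Z_k)$ has the law of a sum of two independent Gaussian sequences. The first has independent coordinates for $k\ge0$, with variances $c_0\langle k\rangle^{\alpha-1}$, and these are circular complex Gaussian for $k\ge1$. A statistician who observes only the first kind of noise can add the second after each experiment. It is therefore enough to prove lower bounds for the first, and \emph{we use this diagonal noise in Sections~\ref{ssec:info} to~\ref{ssec:moment}}.

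We may also assume finitely many experiments. Our bounds on total variation and on the Kullback--Leibler divergence do not depend on their number, and so pass to the limit. The data are understood to include the randomisation.

Put $v_k=c_0\delta^2k^{\alpha-1}$, $\mathbb O=\mathbb Z\cap[N,2N)$ and $M=N/\tau^2$. Suppose that two multipliers $K,K'$ agree outside $\pm\mathbb O$, and that $|K_k-K'_k|\le uk^{-\nu}$ on $\mathbb O$. Given $Y$, the chain rule and \eqref{eq:budget} bound the divergence between the laws of the calibration data by
\begin{equation}
\sum_{k\in\mathbb O}\Exp[E_k\mid Y]\,\frac{|K_k-K_k'|^2}{v_k}\le u^2\max_{k\in\mathbb O}\frac{k^{-2\nu-2b}}{v_k}\lesssim u^2M.\label{eq:info}
\end{equation}
This holds for every admissible design.

Let $K^\circ_k=\langle k\rangle^{-\nu}$. Let $\chi,\chi^*$ be smooth functions with values in $[0,1]$. The first is nonzero and supported in $[1,2]$. The second is supported in $[1/2,4]$ and equals one on $[1,2]$. Let $V_N$ and $V_N^*$ have Fourier coefficients $\chi(|k|/N)$ and $\chi^*(|k|/N)$. By Poisson summation, their $\mathscr L_u$ norms are of order $N^{1-1/u}$ for $1\le u\le\infty$ and $N\ge N_0$, a large constant.

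\begin{lemma}\label{lem:two}
For $N\ge N_0$, $\mathcal R_n\gtrsim\ell_N^-(w_1)\vee\ell_N^-(w_3)$.
\end{lemma}

\begin{proof}
There is a function $f^\circ\in\frac12\mathcal B$ with $|f^\circ_k|\asymp N^{d-s-1/2}$ on $\mathbb O$. For $q\le2$, take a small multiple of $N^{1/q-s-1}V_N^*$. For $q>2$, take coefficients $\pm cN^{-s-1/2}$ on $\pm\mathbb O$, with signs supplied by Khintchine's inequality.

Consider real $h\in\frac12\mathcal B$ with spectrum in $\pm\mathbb O$ and $|h|_*:=\max_k|h_k|\le cN^{d-s-1/2}$, where $c$ is small. Let $P_h$ be the law of the data when $f=f^\circ+h$, with one of two choices of kernel.

For $w=w_1$, take $K=K^\circ$. The calibration adds nothing to the divergence, and the data $Y$ give
\begin{equation}
\KL(P_h,P_0)\lesssim(N|h|_*/w)^2.\label{eq:kl}
\end{equation}
For $w=w_3$, take $K_k=K_k^\circ f^\circ_k/(f_k^\circ+h_k)$ on $\pm\mathbb O$ and $K_k=K^\circ_k$ elsewhere. This kernel satisfies \eqref{eq:kernel}, and the law of $Y$ does not depend on $h$. Applying \eqref{eq:info} with $u\asymp|h|_*N^{s-d+1/2}$ gives \eqref{eq:kl} again.

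\emph{Sparse alternative.} Put $m=w\wedge N^{1/q-s}$ and $h=c_1mV_N/N$, with $c_1$ small. The conditions on $h$ hold because $1/q-1/2\le d$. The divergence is $O(c_1^2)$ and $\norm{h}_p\asymp c_1mN^{-1/p}$. Le Cam's two-point bound gives $\mathcal R_n\gtrsim mN^{-1/p}$.

\emph{Dense alternatives.} Put $m=w\wedge N^{-s}$ and $h_k=\pm c_1mN^{-1/2}$ on $\mathbb O$. By the inequalities of Khintchine and Markov, at least half of the sign vectors satisfy $\norm{h}_{q\vee4}\le Cc_1m$. A Hamming ball of radius $N/8$ contains at most $2^Ne^{-9N/32}$ vectors. So we can choose $e^{N/4}$ of these vectors at mutual distance at least $N/8$. For any two of them,
\[
\norm{h-h'}_p\ge\norm{h-h'}_1\ge\frac{\norm{h-h'}_2^3}{\norm{h-h'}_4^2}\gtrsim c_1m.
\]
By \eqref{eq:kl}, $\KL(P_h,P_0)\lesssim c_1^2N$. For small $c_1$, Fano's lemma \citep[Theorem 2.5]{Tsy} gives $\mathcal R_n\gtrsim m$.
\end{proof}

\subsection{The sign ambiguity under feedback}

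The product term comes from the identity $K*f=(-K)*(-f)$. The difficulty is that a sequential design may inspect $Y$ before deciding where to look.

\begin{lemma}\label{lem:sign}
For $N_0\le N\le n^C$, $\mathcal R_n\gtrsim L^{-1/2}\ell_N^-(w_2)$.
\end{lemma}

\begin{proof}
If $\tau\le1$, then $w_2\le w_1$. If $\tau>1$, then $w_3\ge N^{-s}$. In both cases Lemma~\ref{lem:two} gives $\mathcal R_n\gtrsim w_2\wedge N^{-s}$. If $\tau>\sqrt N$, then $w_3\ge N^{1/q-s}$, and that lemma also covers the second entry of $\ell_N^-(w_2)$. It remains to obtain the second entry when $M\ge1$.

Put $m=L^{-1/2}(w_2\wedge N^{1/q-s})$ and $h=c_1mV_N/N$, so that $\pm h\in\mathcal B$. Let $K_k=S_kk^{-\nu}$ on $\mathbb O$, with independent uniform signs $S_k$, and let $K_k=K_k^\circ$ outside $\pm\mathbb O$. Let $P_\pm$ be the law of the data when $f=\pm h$, averaged over $S$.

After normalisation, the real parts of $Y_k$, $k\in\mathbb O$, are $y_k=\pm S_ku_k+\eta_k$. Here the $\eta_k$ are independent standard normal variables, and
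\[
|u_k|\lesssim c_1mN^{-1/2}/w_1\le c_1(ML)^{-1/2}.
\]
The rest of $Y$ is independent noise. Thus $Y$ has the same law under both hypotheses. Given $Y$, the signs are independent with means $\pm t_k$, where $t_k=\tanh(u_ky_k)$.

Define a third law $Q$. Under it, $Y$ has this common law, $S$ is uniform and independent of $Y$, and the calibration is run with the same design. Given $Y$, the likelihood of the calibration data is a product of functions of the single signs $S_k$, because the rules that choose the inputs do not involve $S$. So under $Q$ the signs are independent given all the data. Let $m_k$ be their posterior means. Then
\[
\frac{dP_\pm}{dQ}=\Exp_Q\Big[\prod_k(1\pm S_kt_k)\Bigm|\text{data}\Big]=\prod_k(1\pm m_kt_k).
\]
By convexity, $-\log(1-m_k^2t_k^2)\le-m_k^2\log(1-t_k^2)$. Also $-\log(1-t_k^2)=2\log\cosh(u_ky_k)\le u_k^2y_k^2$. Hence
\begin{equation}
\KL(Q,P_+)+\KL(Q,P_-)\le\Exp_Q\sum_km_k^2u_k^2y_k^2.\label{eq:sumkl}
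\end{equation}

By Pinsker's inequality, the divergence of the posterior of $S$ from the uniform law is at least $\frac12\sum_km_k^2$. Its expectation given $Y$ is the mutual information between $S$ and the calibration data. That information is at most the average divergence from any one reference law. Take as reference the calibration law with $K_k=0$ on $\pm\mathbb O$. Then \eqref{eq:info} gives
\[
\Exp_Q\Big[\sum_km_k^2\Bigm|Y\Big]\lesssim M.
\]
Since $\Exp\max_ky_k^2\lesssim L$, the right side of \eqref{eq:sumkl} is $O(c_1^2)$. For small $c_1$, Pinsker's inequality puts $P_+$ and $P_-$ within total variation $1/2$. The two-point bound now gives $\mathcal R_n\gtrsim\norm{h}_p\asymp mN^{-1/p}$.
\end{proof}

\subsection{Moment matching for a fixed spectrum}\label{ssec:moment}

If the spectrum is fixed, one knows in advance which frequencies are measured weakly. At those frequencies the calibration reveals only low moments of the kernel, while the signal depends on its reciprocal.

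\begin{lemma}\label{lem:mom}
For each integer $D\ge1$ there is a random variable $\kappa$ with $1\le|\kappa|\le\Lambda$ whose odd moments of orders $1,3,\ldots,2D-1$ vanish, and for which
\[
\Delta:=\Exp\kappa^{-1}\ge c_*^D,\qquad c_*=(1-\Lambda^{-2})/(2e).
\]
\end{lemma}

\begin{proof}
Put $h=(\Lambda^2-1)/D$ and $x_i=1+ih$ for $0\le i\le D$. Give the value $(-1)^i\sqrt{x_i}$ the probability $z^{-1}2^{-D}\binom Dix_i^{-1/2}$. The normalising constant satisfies $z\le1$. For integers $m\ge-1$,
\[
\Exp\kappa^{2m+1}=z^{-1}2^{-D}\sum_i(-1)^i\binom Dix_i^m.
\]
The sum is a finite difference of order $D$, so it vanishes for $0\le m<D$. For $m=-1$ it equals $D!\,h^D/\prod_ix_i$. This is at least $(D/e)^Dh^D\Lambda^{-2D}$, which gives the claim.
\end{proof}

\begin{lemma}\label{lem:fix}
Part (a) of Theorem~\ref{thm:fix} holds.
\end{lemma}

\begin{proof}
Fix a design with envelope $\bar E$. By \eqref{eq:budget}, there is a non-random set $\mathbb F\subset\mathbb O$ with $|\mathbb F|\ge N/2$ on which $\bar E_k\le E^*_k:=2N^{-1}k^{-2b}$.

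\emph{The priors.} Let $\kappa_k$, $k\in\mathbb F$, be independent copies of the variable in Lemma~\ref{lem:mom}. Under the prior $\Pi_\pm$, put
\[
K_k=\pm\kappa_kk^{-\nu},\qquad f_k=\pm\frac{m}{\kappa_k}\quad(k\in\mathbb F),\qquad m=\frac{c_1N^{-s}}{N^{1/2}+\Delta N^{1-1/\bar q}}.
\]
Outside $\pm\mathbb F$, put $K_k=K_k^\circ$ and $f_k=0$. The product $K_kf_k$ is non-random and the same under both priors, so $Y$ has a single law.

By the Hausdorff--Young inequality, $\norm{\Exp f}_{\bar q}\lesssim m\Delta N^{1-1/\bar q}$. The centred coefficients are independent and bounded by $2m$, so $\Exp\norm{f-\Exp f}_{\bar q}\lesssim mN^{1/2}$. For small $c_1$, it follows that $f\in\mathcal B$ with prior probability at least $0.95$.

Let $F(f)=\int_0^1fV^*_N$. By H\"older's inequality, $|F(h)|\lesssim N^{1/p}\norm{h}_p$ for every $h$. Under $\Pi_\pm$ we have $F(f)=\pm2m\sum_{\mathbb F}\kappa_k^{-1}$. If $\Delta\sqrt N\to\infty$, Chebyshev's inequality gives $\pm F(f)\ge m\Delta|\mathbb F|$ with prior probability at least $0.95$.

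\emph{Distance between the mixtures.} Append one experiment that raises $E_k$ to exactly $E_k^*$ for each $k\in\mathbb F$. This can only increase the total variation distance. Let $P^\circ$ be the law in which $Y$ is as above and the calibration uses $K_k=0$ on $\pm\mathbb F$. If instead $K_k=x_kk^{-\nu}$ on $\mathbb F$ with $x_k$ real, the likelihood ratio with respect to $P^\circ$ is
\[
\prod_{k\in\mathbb F}\exp\big(\iota_kx_kG_k-\iota_k^2x_k^2/2\big),
\]
where
\[
\iota_k^2=\frac{2k^{-2\nu}E^*_k}{v_k}\asymp\tau^{-2},\qquad G_k=\Big(\frac2{v_kE_k^*}\Big)^{1/2}\Rea\sum_t\overline{g_k^{(t)}}X_k^{(t)}.
\]
The ratio has mean one for every real vector $x$. So the $G_k$ are independent standard normal variables under $P^\circ$, even if the design is sequential.

Average over the priors and expand in Hermite polynomials. The two factors at frequency $k$ differ in $\mathscr L_2(P^\circ)$ by
\[
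\Big(\sum_{i\text{ odd}}\frac{4\iota_k^{2i}(\Exp\kappa^i)^2}{i!}\Big)^{1/2}\le\Big(4\sum_{i>2D}\frac{(\Lambda\iota_k)^{2i}}{i!}\Big)^{1/2}.
\]
Put $\iota=\Lambda\max_k\iota_k\asymp1/\tau$. If $\iota\le1$, the total variation distance between the two mixtures is therefore at most
\begin{equation}
2N\iota^{2D+1}\big/\sqrt{(2D+1)!}.\label{eq:tv}
\end{equation}

Suppose that \eqref{eq:tv} is at most $0.1$. Under one of the two mixtures, the sign of $F(\widehat f)$ then fails to identify the prior with probability at least $0.45$. Under that mixture, with probability at least $0.35$, we have both $f\in\mathcal B$ and $|F(\widehat f-f)|\ge m\Delta|\mathbb F|$. Consequently
\begin{equation}
\mathcal R_n^{\fix}\gtrsim m\Delta N^{1-1/p}\gtrsim N^{-(s-1/\bar q+1/p)}\min\{1,\Delta N^{1/2-1/\bar q}\}.\label{eq:fixlb}
\end{equation}

\emph{Choice of $N$ and $D$.} If $q>2$, take $N\asymp\delta^{-1/\mu}$ large enough that $\iota\le1$. Take $D=\lfloor c\log N\rfloor$, with $c$ so small that $c_*^D\ge N^{1/q-1/2}$. The factorial makes \eqref{eq:tv} tend to zero. Also $\Delta\sqrt N\ge N^{1/q}\to\infty$, and the minimum in \eqref{eq:fixlb} equals one.

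If $q\le2$, take $N\asymp(e^{\sqrt L}/\delta)^{1/\mu}$ large enough that $\iota\le e^{-\sqrt L}$. Take $D=\lceil C\sqrt L\rceil$ with $C$ large. Since $\log N\asymp L$, \eqref{eq:tv} tends to zero. Moreover $\Delta\ge e^{-C'\sqrt L}$, so $\Delta\sqrt N\to\infty$. In both cases \eqref{eq:fixlb} gives the result.
\end{proof}

\subsection{Proof of Theorem 1}

The lower bound follows from Lemmas~\ref{lem:two} and~\ref{lem:sign}, with $N$ chosen for each term by Lemma~\ref{lem:rate}.

For the upper bound, put $x_l=N^{1/2}|\beta_{j,l}|$. For $f\in\mathcal B$ we have $(N^{-1}\sum_lx_l^q)^{1/q}\lesssim N^{-s}$. Hence, for every $w>0$,
\[
N^{-1/p}\norm{(x_l\wedge w)_l}_{\ell_p}\lesssim\ell_N(w).
\]
Indeed, the bound by $w$ is immediate. For $p\le q$ the other two bounds follow from Jensen's inequality. For $p>q$ they follow from $(x\wedge w)^p\le x^qw^{p-q}$ and $\norm{\cdot}_{\ell_p}\le\norm{\cdot}_{\ell_q}$, with the usual reading when $p=\infty$.

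On the event of Lemma~\ref{lem:coef}, \eqref{eq:wav} and the subadditivity of $\ell_N$ now give
\[
\|\widehat f-f\|_p\lesssim\varepsilon|Z_0|+L^8\sum_{j\le J}\sum_{i=1}^3\ell_{2^j}(w_i)+\sum_{j>J}2^{-js'}.
\]
By Lemma~\ref{lem:rate}, the middle term is $O(L^9R_n)$. The last is $O(n^{-As'})=O(\varepsilon)$. Off that event, the cap on the coefficients gives $\|\widehat f-f\|_p\lesssim\varepsilon|Z_0|+n^C$. This adds $O(\varepsilon+n^Ce^{-cL^2})$ to the risk. \qed

\subsection{Proof of Theorem 2}

Part (a) is Lemma~\ref{lem:fix}. Now let $q\ge2$, so that $d=0$. Lemmas~\ref{lem:rate} and~\ref{lem:two} give $\mathcal R_n^{\fix}\gtrsim\varepsilon^{\rho(a)}+\delta^{1\wedge(s/\mu)}$. Together with (a), this is the lower bound in (b).

For the upper bound, take $A\ge\alpha/(2s')$ and put $g_k=L^{-2}k^{-b-1/2}$. For each $1\le k\le2^{J+1}$, use the two inputs $\sqrt2g_k\cos(2\pi kx)$ and $\sqrt2g_k\sin(2\pi kx)$. This design is non-random and admissible. If $X^c_k$ and $X_k^s$ are the two responses at frequency $k$, then
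\[
X_k:=(X_k^c+iX_k^s)/\sqrt2=K_kg_k+\delta Z'_k.
\]
The $Z'_k$ are independent circular Gaussian variables with $\Exp|Z_k'|^2\lesssim k^{\alpha-1}$. Use the estimator \eqref{eq:est} with $U_k\equiv1$ and any $k^*\in\mathbb D_j$, and discard every level with $\widehat\gamma<1$.

Repeat the proof of Lemma~\ref{lem:coef}, conditioning on $Z$ and the moduli $|Z'_k|$. The arguments of the $Z_k'$ take the place of the $\vartheta_k$. Step 2 now shows that discarded levels have $\tau\gtrsim L^{-4}$ and retained levels have $\tau\lesssim L^{-4}$. Steps 3 and 4, with $\gamma=1$, give \eqref{eq:oracle} on the retained levels.

On a retained level, $w_2\le w_1$ and $N\le\delta^{-1/\mu}$. Hence $w_3=\delta N^{\mu-s}\le\delta^{1\wedge(s/\mu)}$, and the level contributes $O(L^8R_n^{\fix})$. A discarded level contributes
\[
O(N^{-s'})=O\big((L^4\delta)^{s'/\mu}\big)=O\big(L^4\delta^{1\wedge(s'/\mu)}\big).
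\]
Summing as in the proof of Theorem~\ref{thm:all} completes the proof. \qed

\subsection{Proofs of the corollaries}

\emph{Corollary~\ref{cor:gap}.} If one of the three conditions fails, then $R_n^{\fix}\lesssim R_n$, and the claim follows from the two theorems. Suppose that all three hold. Then $R_n^{\fix}\asymp\delta^{s'/\mu}$, and $\varepsilon^{\rho(a)}$ is smaller by a power of $n$. So is the third term of $R_n$, because
\[
\rho(\mu-s)=\min\{1,\ s/\mu,\ s'/(\mu-1/q)_+\}>s'/\mu.
\]
The product term is of order $\sup_N\ell_N(w_2)$, by the proof of Lemma~\ref{lem:rate}. Fix $\eta>0$. If $\tau\ge n^\eta$, then $\ell_N(w_2)\le N^{-s'}\le n^{-\eta s'/\mu}\delta^{s'/\mu}$. If $\tau<n^\eta$, then $\ell_N(w_2)\le n^\eta\varepsilon^{\rho(a)}$. For small $\eta$, both bounds are smaller than $\delta^{s'/\mu}$ by a power of $n$. Since $\omega_n=n^{-o(1)}$, the result follows.

\emph{Corollary~\ref{cor:one}.} Here $\mu=a$. The function $\rho$ is nonincreasing and $s>d$, so $R_n\asymp\varepsilon^{\rho(a)}+\varepsilon^{2\rho(2a)}$. If $s\ge1/q$, comparing entries gives $2\rho(2a)\ge\rho(a)$. If $s<a(p/q-1)$, then $\rho(a)=s'/(s+a-1/q)$. If in addition $s<1/q$, then
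\[
2\rho(2a)\le\frac{2s'}{s+2a-1/q}<\rho(a).
\]
Both statements now follow from Theorem~\ref{thm:all}. \qed

\end{document}
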